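# A Short Proof of Fleischer's Theorem on Fractional Covering with Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fleischer showed that a feasible covering linear program with upper bounds on its variables can be solved, together with its dual, to within a factor $1+\epsilon$ and with every constraint satisfied exactly, using $O(\epsilon^{-2}m\log(c^\top u))$ oracle calls. Here $m$ is the number of variables, and the entries of the cost vector $c$ and the upper bound vector $u$ are at least 1. We obtain the same guarantee with a simpler algorithm and a short proof. Our first oracle call asks for a most violated constraint, and all later calls accept any violated constraint.

The algorithm alternately raises and shrinks a vector of weights. The weights cost at least as much at the end as at the start, so the raises add at least as much cost as the shrinks remove. This comparison replaces the exponential recurrence or regret bound of the usual analyses.

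## 1 Introduction

**Problem Statement.** Let $A$ be a nonnegative $n\times m$ matrix, and let $b$, $c$ and $u$ be positive vectors. The *fractional covering problem with box constraints* is

$$\min\{\,c^\top x \;:\; Ax\ge b,\ \ 0\le x\le u\,\}, \tag{P}$$

and its dual is

$$\max\{\,D(y,z):=b^\top y-u^\top z \;:\; A^\top y-z\le c,\ \ y\ge 0,\ \ z\ge 0\,\}. \tag{D}$$

The rows of $A$ may be exponentially many and are available only through an oracle. The task is to find feasible solutions to (P) and (D) whose values are within a factor $1+\epsilon$. Without the box, a nearly feasible $x$ can be repaired by scaling it up. With the box, scaling may violate $x\le u$.

**Our Contribution.** Fleischer [8, Theorem 2.1] accomplished this task with $O(\epsilon^{-2}m\log(c^\top u))$ oracle calls. In Section 2 we prove the same guarantee, for general nonnegative $A$ and for both programs, using a simplified algorithm.

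The algorithm keeps weights $w$, which may leave the box, and asks the oracle about $\min\{w,u\}$. It raises the weights along violated rows until they cost as much as the best solution found so far. It then divides them by $1+\epsilon$. This is done $T$ times. Let $P$ be the cost of the final solution and $(y,z)$ the dual vector accumulated by the raises. The proof consists of two observations.

1. No weight becomes large, so the raises of any one weight cannot greatly outweigh the $T$ divisions. Hence $(y,z)/(T+K)$ is dual feasible, where $K$ does not depend on $T$.
2. The raises add at most $\epsilon D(y,z)$ to $c^\top w$, and each division removes at least $\epsilon P/(1+\epsilon)$. The net change is nonnegative, so $D(y,z)\ge TP/(1+\epsilon)$.

It remains to take $T\ge K/\epsilon$.

The second observation replaces the central calculation of [8], which derives a recurrence for the cost, bounds its solution by an exponential, and tunes an initial value $\delta$ against the resulting logarithms. Several supporting arguments also become unnecessary. There is no moving scale $\alpha$, no invariant $x\le\alpha u$, and no number of phases to bound (Lemmas 2.2–2.4 of [8]). No step is cut short by an upper bound, so there is only one kind of raise to count. Apart from weak duality, our only tool is the inequality $(1+\epsilon)^a\le 1+\epsilon a$ for $0\le a\le 1$, which is used once.

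Section 3, which the main proof does not need, sharpens the bound by a preliminary binary search. We do not revisit the push-relabel implementation for network design in [8, Section 4].

**Related Work.** Our step length, multiplicative update and proof of dual feasibility follow Garg and Könemann [10]. The use of $z$ to cancel the effect of a step on variables at their upper bounds is Fleischer's [8], as is the resulting one-step estimate (1) below. Garg and Khandekar [9] improved her bound to $O(\epsilon^{-2}m\log m+\min\{n,\log\log C\})$ calls for a most violated constraint, where $C$ bounds the entries of $c$ and $u$. We quote this bound from [7], which also presents the recurrence argument for pure covering.

Another route removes the box by adding knapsack cover inequalities [4] and applies a pure covering scheme, as in [5, 6]. It requires both the analysis of that scheme and an oracle for the enlarged system. For $k$-edge-connectivity, Chalermsook et al. [5] obtain such an oracle by truncating weights. Our query $\min\{w,u\}$ is a truncation of the same kind.

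The algorithm closest in shape to ours is due to Bhattacharya, Kiss and Saranurak [2], for covering without upper bounds. They guess the optimal value, run the online update of Buchbinder and Naor [3], and scale down whenever the cost exceeds the guess by a factor $1+\epsilon$. Their analysis invokes the regret bound for multiplicative weights [1]. We use the best solution so far in place of a guess, and we need no regret bound.

The idea of balancing weight added against weight removed comes from Littlestone's analysis of Winnow [11]. Our contribution is to show that this accounting yields the $(1+\epsilon)$ primal-dual guarantee for (P) and (D).

### 1.1 Preliminaries and Notation.

As in [8], we write $c(j)$ for an entry of a vector, $A(i)$ for a row of $A$, and $A(i,j)$ for an entry of $A$. The minimum of two vectors is taken componentwise. Throughout, $0<\epsilon\le1$, the program (P) is feasible and has at least one row, and OPT is its optimal value.

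We assume that $c(j)\ge1$ and $u(j)\ge1$ for all $j$. This is the setting of [8], where $u$ is integral and $c$ is normalized to have least entry 1; variables with $u(j)=0$ and rows with $b(i)=0$ can be ignored. We do not otherwise use integrality.

A *separation call* at $x$ returns a row $p$ with $A(p)x<b(p)$, or *accepts* $x$ if there is none. This is the threshold oracle of [8] with $\alpha=1$. A *most-violated call* returns a row minimizing $A(i)x/b(i)$. The algorithm in [8, Figure 1] makes most-violated calls, including one to initialize. We make only the initial one. Section 3 shows what it costs to do without it.

## 2 Fractional Covering with Box Constraints

### 2.1 The Approximation Scheme.

A *starting pair* consists of a feasible solution $\bar x$ to (P) and a number $\lambda$ with $0<\lambda\le\mathrm{OPT}$. Its *ratio* is $R=c^\top\bar x/\lambda$. Algorithm RaiseAndShrink (Figure 1) takes a starting pair and improves $\bar x$. Its parameters are fixed at the outset:

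$$K=\lceil\log_{1+\epsilon}(4mR)\rceil,\qquad T=\lceil K/\epsilon\rceil .$$

```
RaiseAndShrink(x̄, λ, ε)

 (1)  w(j) ← λ/(2m·c(j)) for all j;   y ← 0;   z ← 0
 (2)  repeat T times
 (3)      while cᵀw < cᵀx̄
 (4)          x ← min{w, u};  make a separation call at x
 (5)          if x is accepted, then x̄ ← x
 (6)          else, with p the returned row,                – raise –
 (7)              Q ← { j : w(j) < u(j) }
 (8)              η ← min{ c(j)/A(p,j) : j ∈ Q, A(p,j) > 0 }
 (9)              y(p) ← y(p) + η
(10)              for j ∈ Q:  w(j) ← w(j)·(1 + εη·A(p,j)/c(j))
(11)              for j ∉ Q:  z(j) ← z(j) + η·A(p,j)
(12)      w ← w/(1+ε)                                       – shrink –
(13)  return x̄ and (y,z)/(T+K)
```

*Figure 1: The approximation scheme. Only the nonzero entries of $y$ are stored.*

The minimum in line (8) is over a nonempty set: since $A(p)x<b(p)\le A(p)u$, some $j$ has $A(p,j)>0$ and $x(j)<u(j)$.

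An accepted $x$ is feasible for (P) and satisfies $c^\top x\le c^\top w<c^\top\bar x$. So $\bar x$ stays feasible, its cost never increases, and an acceptance ends the current while loop.

### 2.2 Algorithm Analysis.

**Theorem 2.1** *Under the assumptions of Section 1.1, one can find feasible solutions $x$ to (P) and $(y,z)$ to (D) with $c^\top x\le(1+\epsilon)D(y,z)$, using one most-violated call and $O(\epsilon^{-2}m\log(2c^\top u))$ separation calls.*

By weak duality, both solutions are then within a factor $1+\epsilon$ of OPT. The factor 2 in the logarithm only serves to cover the case $c^\top u=1$.

Define the *load* of variable $j$ by

$$\ell(j)=\frac{\sum_i A(i,j)y(i)-z(j)}{c(j)} .$$

The first lemma gives dual feasibility and termination.

**Lemma 2.2** *No load ever exceeds $T+K$, and there are at most $m(T+K)$ raises.*

*Proof:* For $j\notin Q$, a raise changes neither $\ell(j)$ nor $w(j)$. For $j\in Q$, it adds $a=\eta A(p,j)/c(j)\in[0,1]$ to $\ell(j)$ and multiplies $w(j)$ by $1+\epsilon a\ge(1+\epsilon)^a$. There are at most $T$ shrinks, so at all times

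$$\frac{\lambda}{2m}\,(1+\epsilon)^{\ell(j)-T}\;\le\; c(j)w(j)\;\le\;2R\lambda .$$

The upper bound holds because $c^\top w$ starts at $\lambda/2$, and a raise begins with $c^\top w<c^\top\bar x\le R\lambda$ and at most doubles it. Hence $(1+\epsilon)^{\ell(j)-T}\le4mR$, which gives $\ell(j)\le T+K$.

The $m$ loads start at 0 and never decrease. By the choice of $\eta$, every raise adds 1 to some load. This bounds the number of raises. ■

The second lemma gives the approximation guarantee.

**Lemma 2.3** *Let $P$ be the final value of $c^\top\bar x$. At termination, before the scaling in line (13), $D(y,z)\ge TP/(1+\epsilon)$.*

*Proof:* We follow the quantity $c^\top w$. In a raise, $x$ agrees with $w$ on $Q$ and with $u$ elsewhere, and $A(p)x<b(p)$. So the raise increases $c^\top w$ by

$$\epsilon\eta\sum_{j\in Q}A(p,j)w(j)\;<\;\epsilon\eta\Big(b(p)-\sum_{j\notin Q}A(p,j)u(j)\Big). \tag{1}$$

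The right side is $\epsilon$ times the increase in $D(y,z)$. Thus all raises together add at most $\epsilon D(y,z)$.

Every shrink begins with $c^\top w\ge c^\top\bar x\ge P$. Thus the $T$ shrinks together remove at least $T\epsilon P/(1+\epsilon)$.

The last shrink leaves $c^\top w\ge P/2\ge\lambda/2$, and $\lambda/2$ is the initial value. So the amount added is at least the amount removed, and $\epsilon D(y,z)\ge T\epsilon P/(1+\epsilon)$. ■

**Corollary 2.4** *Given a starting pair of ratio $R$, solutions as in Theorem 2.1 can be found with $O(\epsilon^{-2}m\log(2mR))$ separation calls.*

*Proof:* The returned $\bar x$ is feasible for (P), and $(y,z)/(T+K)$ is feasible for (D) by Lemma 2.2. By Lemma 2.3 and $K\le\epsilon T$, the value of this dual solution is at least

$$\frac{T}{T+K}\cdot\frac{P}{1+\epsilon}\;\ge\;\frac{P}{(1+\epsilon)^2}.$$

Each call leads to a raise or to one of at most $T$ acceptances. So there are at most $m(T+K)+T=O(\epsilon^{-2}m\log(2mR))$ calls. Since $(1+\epsilon/3)^2\le1+\epsilon$, it suffices to run the algorithm with $\epsilon/3$ in place of $\epsilon$. ■

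*Proof of Theorem 2.1:* A most-violated call at $u$ returns a row $p$ attaining $\theta=\max_i b(i)/(A(i)u)$. Feasibility of (P) gives $\theta\le1$, so $\theta u$ is feasible.

Every feasible $x$ satisfies $A(p)x\ge b(p)=\theta A(p)u>0$. Hence $x(j)\ge\theta u(j)$ for some $j$, and so $c^\top x\ge\theta c(j)u(j)\ge\theta$. Therefore $(\theta u,\theta)$ is a starting pair of ratio $c^\top u$. Apply Corollary 2.4, noting that $m\le c^\top u$. ■

Outside the oracle, each pass through the while loop and each shrink takes $O(m)$ arithmetic operations, as does an iteration in [8].

## 3 Estimating OPT

The bound in Corollary 2.4 depends on $c$ and $u$ only through $R$. A standard binary search reduces $R$ to at most $2m$.

**Theorem 3.1** *Suppose that we are given numbers $\lambda>0$ and $\gamma$ with $\lambda\le\mathrm{OPT}\le\gamma\lambda$. Then solutions as in Theorem 2.1 can be found with $O(\epsilon^{-2}m\log(2m)+\log\log(4\gamma))$ separation calls and no other calls.*

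*Proof:* For an integer $r$, let $x_r(j)=\min\{u(j),\,2^r\lambda/c(j)\}$. Then $c^\top x_r\le m2^r\lambda$. If $2^r\lambda\ge\mathrm{OPT}$, then $x_r$ dominates an optimal solution and is therefore feasible.

Maintain integers $s<t$ such that $2^s\lambda\le\mathrm{OPT}$ and $x_t$ is feasible, beginning with $s=0$ and $t=\lceil\log_2(2\gamma)\rceil$. While $t>s+1$, make a separation call at $x_r$ for $r=\lfloor(s+t)/2\rfloor$. Set $t=r$ if it is accepted, and $s=r$ otherwise. After $O(\log\log(4\gamma))$ calls, $(x_t,2^s\lambda)$ is a starting pair of ratio at most $2m$. Apply Corollary 2.4. ■

Taking $\lambda=\theta$ and $\gamma=c^\top u$ from the proof of Theorem 2.1 recovers the $\log\log C$ form of the bound of Garg and Khandekar [9]. Taking $\gamma$ polynomial in $m$ gives the bound on oracle calls in [8, Theorem 3.1], without the restriction to 0-1 matrices.

**Separation calls alone.** Let $\rho=\max\{1,\max_{i,j}A(i,j)/b(i)\}$. A separation call at $0$ returns some row $p$. That row alone shows that

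$$\lambda:=b(p)\min_{j:A(p,j)>0}\frac{c(j)}{A(p,j)}\le\mathrm{OPT}.$$

Also $\lambda\ge1/\rho$ and $\mathrm{OPT}\le c^\top u$. So Theorem 3.1 solves the problem with $O(\epsilon^{-2}m\log(2m)+\log\log(4\rho\,c^\top u))$ separation calls. In particular, Theorem 2.1 needs no most-violated call when $A$ is a 0-1 matrix and $b$ is integral.

A deterministic algorithm restricted to separation calls cannot avoid the term $\log\log\rho$. Take $m=c=u=1$ and $\epsilon=1/2$. For $0\le k\le N$, let instance $k$ have the rows $2^{\max\{i,k\}}x\ge1$ for $0\le i\le N$. Then $\rho=2^N$ and $\mathrm{OPT}=2^{-k}$.

Let the oracle return the violated row of largest index. This is the row $2^ix\ge1$ for the largest $i\le N$ with $2^ix<1$, so it depends only on the query $x$. Each call therefore has at most two possible answers. The output determines $k$, so some instance requires at least $\log_2(N+1)$ calls. A bound independent of $A$ and $b$ thus needs more than separation, such as the initial most-violated call made both here and in [8].
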